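# The Capacity of Maximal Margin Classification in Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine the capacity exponent of the maximal margin classifier of Hein and Bousquet when the inputs are probability measures on $[0,1]^d$ with the Wasserstein metric $W_p$, $1\le p<\infty$. For every fixed $d\ge3$ we show that balls of a common radius shatter $\gamma^{-d+o(1)}$ measures with margin $\gamma$, which is all that the metric entropy permits. The worst-case Rademacher average is therefore $n^{-1/d+o(1)}$, and no learning algorithm has a better sample complexity exponent than maximal margin separation. We also find the exponents for smooth densities and for the squared Euclidean distance $W_2^2$. Finally, in the Euclidean case with $d\ge3$, the worst empirical Wasserstein median can have excess risk $n^{-1/d-o(1)}$, although nearly $n^{-1/2}$ is attainable. The proofs simulate a hierarchy of locally decodable codes by optimal transport.

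## 1 Introduction

Images, shapes and other data are often represented by probability measures and compared by the cost of transporting one to the other. The resulting Wasserstein spaces are far from Hilbertian [3, 19], so they are natural candidates for the method of Hein and Bousquet [13]. That method embeds a metric space isometrically into a Banach space and separates the classes there. Its classifiers are linear combinations of distance functions. Hein and Bousquet bounded their capacity by the metric entropy of the input space, and asked how the choice of embedding affects generalization.

An entropy bound can be very pessimistic. In a Hilbert ball the entropy is infinite, yet squared distance functions have Rademacher averages of order $n^{-1/2}$. At the other extreme, Ashlagi, Livni, Moran and Waknine [4] constructed metric spaces whose distance functions cannot be learned at small margins. For measures on $[0,1]^d$, $d\ge3$, entropy gives roughly $n^{-1/d}$. Similar estimates appear for empirical barycenters [2], where faster rates are known under additional geometric assumptions [16]. We know of no earlier lower bound for Wasserstein distance functions beyond $n^{-1/2}$.

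The familiar rate $n^{-1/d}$ for empirical measures [11] does not settle this question. It is caused by the size of the class of Lipschitz potentials. When the data are bounded densities, these potentials define a class of linear functionals with Rademacher average $O(n^{-1/2})$. Any larger capacity must come from the nonlinearity of the distance.

We show that this nonlinearity is strong enough to exhaust the entropy bound, up to factors $n^{o(1)}$, for all $d\ge3$, all finite $p$ and all ground norms. Section 2 states the result. In Section 3 we store $n$ bits in a cube of $n^{1+o(1)}$ lattice points, so that any one of them can be read off from how well the cube conducts. Section 4 expresses this test as a Wasserstein distance. We then derive the generalization rates, compare two isometric embeddings, and treat empirical medians and barycenters on a fixed grid.

Several ingredients have precedents. Andoni, Naor and Neiman [3] use disjoint curves in $\mathbb R^3$ as cheap transport routes. Briët, Naor and Regev [6] use locally decodable codes to obtain lower bounds in Banach space geometry. The recursive substitution of contact networks goes back to Moore and Shannon [18], and our code is the standard Reed–Muller code [22]. The main new step is a spatial recursion in which the room needed for long wires is paid for only once. Our upper bounds use standard arguments.

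## 2 Wasserstein Space as an Input Space

### 2.1 The Spaces and the Function Class

Fix $d\ge1$, a norm $\|\cdot\|$ on $\mathbb R^d$ and $1\le p<\infty$. For probability measures on $[0,1]^d$ let

$$W_p(\mu,\nu)^p=\min_\pi\int\|x-y\|^p\,d\pi(x,y),$$

where $\pi$ runs over the couplings of $\mu$ and $\nu$. The input space $\mathcal X$ is one of the following:

1. the set $\mathcal P$ of all Borel probability measures on $[0,1]^d$, in which case we put $\beta=0$;
2. the set $\mathcal P_\beta$, for an integer $\beta\ge0$, of densities whose partial derivatives of orders $0,\dots,\beta$ are continuous and bounded by $\Lambda$.

Here $\Lambda$ is fixed and sufficiently large in terms of $d$, $\beta$ and the norm. The relevant exponent is

$$D=\frac{pd}{p+\beta}.$$

In particular $D=d$ for $\mathcal P$ and $\mathcal P_0$. Constants $c,C$, and those implicit in $\asymp$, may depend on all fixed parameters.

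Fix $\mu_0\in\mathcal X$. The embedding of [13] maps $\mu$ to the function $W_p(\mu,\cdot)-W_p(\mu_0,\cdot)$, with the supremum norm. Its normalized decision functions form the class

$$\mathcal F=\Big\{\sum_j a_jW_p(\cdot,\nu_j)+b:\ \nu_j\in\mathcal X,\ \sum_j|a_j|\le1,\ b\in\mathbb R\Big\}.$$

By Equation (9) of [13], the worst-case Rademacher average of the linear part is

$$R_n(W_p)=\sup_{\mu_1,\dots,\mu_n\in\mathcal X}\mathbb E_\sigma\sup_{\nu\in\mathcal X}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(W_p(\mu_i,\nu)-W_p(\mu_0,\nu)\big)\Big|,\tag{1}$$

where the $\sigma_i$ are independent random signs. We define $R_n(W_2^2)$ in the same way.

### 2.2 Shattering compared to Metric Entropy

Let $\mathcal N(\varepsilon)$ be the covering number of $(\mathcal X,W_p)$. Estimates of the following kind are well known; compare [14, 21].

**Proposition 1.** *For $0<\varepsilon\le1$ we have $\log\mathcal N(\varepsilon)\le C\varepsilon^{-D}\log(2/\varepsilon)$.*

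Our main result shows that distance functions use almost all of this entropy.

**Theorem 1.** *Let $d\ge3$ and $\alpha>0$. There is $c>0$ with the following property. For every $n$ there are $\mu_1,\dots,\mu_n\in\mathcal X$, measures $\nu_S\in\mathcal X$ for $S\subset\{1,\dots,n\}$, and numbers $r\ge\gamma\ge c\,n^{-1/D-\alpha}$ such that*

$$W_p(\mu_i,\nu_S)\le r-\gamma\quad(i\in S),\qquad W_p(\mu_i,\nu_S)\ge r+\gamma\quad(i\notin S).\tag{2}$$

The exponent is optimal. Indeed, (2) forces the $2^n$ centers to be $2\gamma$-separated, so $n\le\log_2\mathcal N(\gamma/2)$. The proof of Theorem 1 occupies the next two sections and follows the scheme

$$\text{labeling}\ \xrightarrow{\ \text{code}\ }\ \text{network in }\mathbb Z^d\ \xrightarrow{\ \text{flow duality}\ }\ \text{transport cost}\ \xrightarrow{\ \text{smoothing}\ }\ (\mathcal X,W_p).$$

*Proof (Proposition 1).* Divide $[0,1]^d$ into $m^d$ equal cubes. Record the mass of each cube to precision $m^{-d-p-\beta}$. If $\beta\ge1$, also record the derivatives of order less than $\beta$ at its center to precision $m^{-\beta}$. There are at most $\exp(Cm^d\log(2m))$ records.

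Two measures with the same record differ by at most $Cm^{-\beta}$ in total variation. This is trivial for $\beta=0$ and follows from Taylor's theorem otherwise. Leave their common part in place, and match the rest inside the small cubes as far as possible. At most $m^{-p-\beta}$ of the mass remains, and it may be moved arbitrarily. Thus $W_p^p\le Cm^{-p-\beta}$, and we take $m\asymp\varepsilon^{-D/d}$. □

## 3 Lattice Networks for Arbitrary Labelings

### 3.1 Devices and their Load and Gap

An *edge* joins two nearest neighbors in $\mathbb Z^d$. A *flow* is an antisymmetric function on oriented edges. Put

$$Q_L=\{1,\dots,L\}^d,\qquad F^-=\{0\}\times\{1,\dots,L\}^{d-1},\qquad F^+=\{L+1\}\times\{1,\dots,L\}^{d-1}.$$

We call $F^-$ the entrance and $F^+$ the exit. Let $E_L$ be the set of edges with one endpoint in $Q_L$ and the other in $Q_L\cup F^-\cup F^+$.

**Definition 1.** *A device of size $L$ is a set $\omega\subset E_L$.*

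- *Its load is the least supremum norm of a flow on $\omega$ that carries the uniform probability measure on $F^-$ to that on $F^+$. It is infinite if there is no such flow.*
- *Its gap is the least number of steps outside $\omega$ on a path in $\mathbb Z^d$ from $\{x_1\le0\}$ to $\{x_1\ge L+1\}$.*

The full device has load $L^{1-d}$ and the empty device has gap $L+1$. We construct devices that come close to one or the other of these extremes, according to a selected bit.

**Proposition 2.** *Let $d\ge3$ and let $s\ge1$ be an integer. There are integers $T,k\ge2$ and a constant $C_0\ge1$ such that the following holds for every $h\ge0$. Put*

$$\ell=T^h,\qquad n=\ell^d,\qquad L=k\ell^{1+1/s}.$$

*Then $L$ is an integer, and there are devices $B_1,\dots,B_n$ and $A_S$, $S\subset\{1,\dots,n\}$, of size $L$, with $A_S\cap B_i=\emptyset$ for all $S,i$, such that*

$$\operatorname{load}(A_S\cup B_i)\le C_0\ell^{1-d}\quad(i\in S),\qquad\operatorname{gap}(A_S\cup B_i)\ge\ell/T\quad(i\notin S).$$

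### 3.2 Composition of Devices

Let $K\ge4$ be even. The cubes

$$\prod_{j=1}^d\Big[\frac{2a_j-1}K,\frac{2a_j}K\Big],\qquad a_j\in\{1,\dots,K/2-1\},$$

are disjoint and lie in the interior of $[0,1]^d$. There are at least $(K/4)^d$ of them. We fix a subfamily and call its members *slots*.

Put $M=kK$ and divide $[0,1]^d$ into $M^d$ closed *cells*. Two sets *touch* if they intersect. The words left and right refer to the first coordinate. The *left pad* of a slot consists of the $k^{d-1}$ cells outside it that have a facet contained in its left facet. The right pad is defined likewise.

Let $G$ be a finite connected multigraph without loops, with distinct terminals $v^-,v^+$. Suppose that its edges are oriented and assigned to distinct slots. The left pad of such a slot is assigned to the initial vertex of its edge, and the right pad to the final vertex. The leftmost layer of cells is assigned to $v^-$, and the rightmost to $v^+$. Paths in $G$ may ignore orientations.

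**Lemma 1.** *If $d\ge3$ and $k$ is sufficiently large, there are sets $N_v$ of cells outside the slots, one for each vertex of $G$, such that:*

*(i) $N_v$ is connected through common facets and contains the pads and layers assigned to $v$;*

*(ii) different sets $N_v$ do not touch;*

*(iii) a cell of $N_v$ touches a slot only if it lies in a pad of that slot assigned to $v$.*

*Proof.* The open unit cube with the slots removed is a connected open set $O$. Each assigned pad or layer lies along a facet of a slot or of the unit cube. For each $v$, choose a point of $O$ and join it by polygonal arcs to the centers of the facets belonging to $v$. Keep the arcs in $O$ except at these centers.

Perturb the corners that lie in $O$, including the chosen points, into general position. Since $d\ge3$, arcs belonging to different vertices are then disjoint. Together with their facets, they form pairwise disjoint compact sets.

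Let $N_v$ consist of the pads and layers assigned to $v$, and all cells outside the slots that meet an arc of $v$. The cells containing a given point of $O$ are connected through facets, which gives (i). For large $k$, compactness gives (ii). It also shows that a cell meeting both an arc and a slot is close to the facet center at which that arc ends. Such a cell lies in the corresponding pad, which gives (iii). □

We call the sets $N_v$ *nets*. Now replace every cell by a block of $t^d$ lattice sites. The unit cube becomes $Q_{Mt}$ and each slot becomes a translate of $Q_{kt}$, with its entrance and exit in its pads.

Let $\operatorname{wire}(G,t)$ consist of the edges with both endpoints in one net, together with the edges joining $Q_{Mt}$ to its own entrance and exit. Place a device $\omega_e$ of size $kt$ in every slot $e$, including the slots that $G$ does not use. Then

$$\omega=\operatorname{wire}(G,t)\cup\bigcup_e\omega_e$$

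is a device of size $Mt$, and the union is disjoint.

**Lemma 2.** *Suppose that each edge of $G$ is marked on or off, with $\operatorname{load}(\omega_e)\le\kappa$ if $e$ is on and $\operatorname{gap}(\omega_e)\ge g$ if $e$ is off.*

*(i) If $P$ edge-disjoint paths of on edges join the terminals, then*
$$\operatorname{load}(\omega)\le\max\{\kappa/P,\ (M^d+2)t^{1-d}\}.$$

*(ii) If every path between the terminals contains at least $T$ off edges, then*
$$\operatorname{gap}(\omega)\ge\min\{Tg,\ t\}.$$

*Proof.* (i) A unit mass spread uniformly over a block can be translated to an adjacent block by a flow bounded by $t^{1-d}$. The same bound holds for spreading a uniform unit mass from one face of a block over the whole block. A net is connected and has at most $M^d$ blocks. Hence any two mixtures of uniform distributions on faces of its blocks are joined by a flow in the net bounded by $(M^d+2)t^{1-d}$.

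The uniform distributions on the entrance and exit of a used slot are such mixtures. So are those on the first and last layers of sites in $Q_{Mt}$. We may assume that the $P$ paths are simple. Each of them therefore gives a unit flow through $\omega$ that is bounded by $\kappa$ in its own slots, vanishes in the other slots, and is bounded by $(M^d+2)t^{1-d}$ on $\operatorname{wire}(G,t)$. Average these $P$ flows.

(ii) Add the half-space $\{x_1\le0\}$ to $N_{v^-}$ and the half-space $\{x_1\ge Mt+1\}$ to $N_{v^+}$. Sites in cells that do not touch are at distance at least $t+1$. Different nets are also at distance at least $t+1$ after this enlargement.

Consider a crossing path with fewer than $t$ steps outside $\omega$. Take a subpath that starts in $N_u$, ends in $N_v$ with $v\ne u$, and visits no net in between. It uses no edge of $\operatorname{wire}(G,t)$. It must use some edge of $\omega$, because the nets are far apart.

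The endpoints of the edges of $\omega_e$ are within distance one of the slot $e$, and different slots are at distance at least $kt+1$. So all edges of $\omega$ on the subpath belong to a single $\omega_e$. Both ends of the subpath are within distance $t$ of this slot. By Lemma 1(iii) they lie in its two opposite pads, and $e$ is an edge of $G$ joining $u$ and $v$. If $e$ is off, the subpath has at least $g$ steps outside $\omega$.

Taken in order, these subpaths define a walk in $G$ from $v^-$ to $v^+$. The walk contains at least $T$ off edges, so the crossing has at least $Tg$ steps outside $\omega$. □

The wires may have to be very thin, so $M$ may be very large. However, $M$ multiplies neither $\kappa$ nor $g$ in Lemma 2. This loss therefore does not accumulate when the lemma is iterated.

### 3.3 The Construction

*Proof (Proposition 2).* **The code.** Let $m=ds+1$, let $q\ge16$ be a power of two, and put $T=q^s$ and $K=qT$. Choose $H\subset\mathbb F_q$ with $|H|=\lfloor(q-2)/m\rfloor+1$. We take $q$ so large that $|H|^m\ge q^{m-1}=T^d$, and fix $I\subset H^m$ with $|I|=T^d$.

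Given $u:I\to\{0,1\}$, extend it by zero to $H^m$ and interpolate it by a polynomial of degree less than $|H|$ in each variable. The total degree is at most $q-2$. Since $\sum_{x\in\mathbb F_q}x^j=0$ for $0\le j\le q-2$, this polynomial sums to zero on every line of $\mathbb F_q^m$.

Compose it with a fixed $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends $1$ to $1$, and call the result $\hat u$. If $i,y_1,\dots,y_{q-1}$ are the points of a line through $i\in I$, then

$$u(i)=\hat u(y_1)+\dots+\hat u(y_{q-1})\pmod2.\tag{3}$$

**The graphs.** Use one slot for each triple $(y,b,\epsilon)\in\mathbb F_q^m\times\mathbb F_2\times\mathbb F_2$. There is enough room, since $4q^m\le(K/4)^d$.

To a line as in (3) associate a *ladder* with vertices $(j,\epsilon)$, where $0\le j\le q-1$ and $\epsilon\in\mathbb F_2$. The slot $(y_j,b,\epsilon)$ is an edge from $(j-1,\epsilon)$ to $(j,\epsilon+b)$. The terminals are $(0,0)$ and $(q-1,1)$. Mark the edge $(y,b,\epsilon)$ on exactly when $\hat u(y)=b$. The on edges form two disjoint paths. By (3), they connect the terminals exactly when $u(i)=1$.

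There are $(q^m-1)/(q-1)\ge T^d$ lines through $i$, and their ladders use disjoint sets of slots. Take $T^d$ of these ladders. Form $T^{d-1}$ chains of $T$ ladders in series, and join the chains in parallel. Call the resulting graph $G_i$; it does not depend on $u$.

If $u(i)=1$, then $G_i$ has $T^{d-1}$ edge-disjoint paths of on edges between its terminals. If $u(i)=0$, every path between its terminals has at least $T$ off edges. Fix $k\ge2$ so large that Lemma 1 applies to all $G_i$, and put

$$C_0=(M^d+2)T^{d-1}.$$

**The recursion.** At level $h$ the index set is $I^h$ and the size is $L=kK^h=k\ell^{1+1/s}$. At level zero there is one index, and its device $B$ is empty. Put $A_S=E_k$ if $S$ contains this index, and $A_S=\emptyset$ otherwise. The required bounds hold.

Let $h\ge1$ and $S\subset I^{h-1}\times I$. For $i'\in I^{h-1}$ put $u_{i'}(i)=\mathbf 1_S(i',i)$, and define

$$S(y,b)=\{i'\in I^{h-1}:\hat u_{i'}(y)=b\}.$$

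The device $A_S$ consists of a copy of $A_{S(y,b)}$ in each slot $(y,b,\epsilon)$. The device $B_{(i',i)}$ consists of $\operatorname{wire}(G_i,K^{h-1})$ and a copy of $B_{i'}$ in each slot. These two devices are disjoint by induction.

In their union, the slot $(y,b,\epsilon)$ contains $A_{S(y,b)}\cup B_{i'}$. By induction Lemma 2 applies, with the marking given by $u_{i'}$ and with

$$\kappa=C_0T^{(1-d)(h-1)},\qquad g=T^{h-2},\qquad t=K^{h-1}\ge T^{h-1}.$$

If $(i',i)\in S$, part (i) with $P=T^{d-1}$ gives load at most $C_0T^{(1-d)h}$. Otherwise part (ii) gives gap at least $T^{h-1}$. □

## 4 Formulation of the Networks in Terms of the Metric

### 4.1 Measures on the Lattice

By Auerbach's lemma there is a basis of $\mathbb R^d$ in whose coordinates $\|z\|_\infty\le\|z\|\le\|z\|_1$. We identify $\mathbb Z^d$ with the lattice generated by this basis. For the Euclidean norm we use the standard basis.

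For finitely supported nonnegative measures of equal mass on $\mathbb Z^d$, let $\mathcal T_p$ be the least transport cost for $\|z-z'\|^p$. Distinct lattice points are at distance at least one. Thus every 1-Lipschitz function $f$ on the lattice satisfies

$$\mathcal T_p(\mu,\nu)\ge\int f\,d(\nu-\mu).\tag{4}$$

We place a vertex $v$ at the point $2v$, and call $u+v$ the *midpoint* of the edge $\{u,v\}$. A midpoint has exactly one odd coordinate and determines its edge. For a signed measure $\psi$, let $\psi^*$ be its image under $v\mapsto2v$. For a finite edge set $\Omega$ put

$$\rho(\Omega)=\sum_{\{u,v\}\in\Omega}(2\delta_{u+v}-\delta_{2u}-\delta_{2v}).$$

The next lemma says that $\rho(\Omega)$ lets any flow of size at most one pass through $\Omega$ at no extra cost.

**Lemma 3.** *Let $\psi$ be the net outflow of a flow $\phi$ on $\Omega$ with $|\phi|\le1$. If $\nu-\mu=\rho(\Omega)+\psi^*$, then*

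$$\mathcal T_p(\mu,\nu)=2|\Omega|=\int f\,d(\nu-\mu)$$

*for every $f$ that vanishes on $2\mathbb Z^d$ and equals one at the midpoints of $\Omega$.*

*Proof.* The second equality is immediate. The indicator function of the midpoints is 1-Lipschitz on the lattice, so (4) gives $\mathcal T_p\ge2|\Omega|$.

Conversely, send mass $1-\phi(u,v)$ from $u+v$ to $2u$, and mass $1+\phi(u,v)$ from $u+v$ to $2v$. Each midpoint sends two units, and $2u$ receives $\deg_\Omega(u)-\psi(u)$. This transforms $\nu$ into $\mu$, and every move has length one. □

**Proposition 3.** *Let $\ell,n,L$ be as in Proposition 2, with $h\ge1$, and let $Z=\mathbb Z^d\cap[-22L,22L]^d$. There are nonnegative measures $\bar\mu_i,\bar\nu_S$ on $Z$, of total mass $2|Z|$ and with atoms at most $2d+3$, and numbers $a\asymp L^d$ and $\Delta\asymp\ell^d$, such that*

$$\mathcal T_p(\bar\mu_i,\bar\nu_S)=a\quad(i\in S),\qquad\mathcal T_p(\bar\mu_i,\bar\nu_S)\ge a+\Delta\quad(i\notin S).$$

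*Proof.* Replace each $e=\{u,u'\}\in E_L$ by the straight lattice path $5u=v_0,v_1,\dots,v_5=5u'$. Let $\Omega$ be the set of edges of all these paths, and put $a=2|\Omega|$. The measure

$$\tau_e=\delta_{v_1}-\delta_{v_2}-\delta_{v_3}+\delta_{v_4}$$

is the net outflow of unit flows $v_1\to v_2$ and $v_4\to v_3$. It will use up the free capacity of the path in both directions.

Put $J=\ell^{d-1}/C_0$. Let $\chi$ be $J$ times the uniform probability measure on $5F^+$ minus $J$ times that on $5F^-$. Its atoms have absolute value at most one. With $\zeta=2\sum_{z\in Z}\delta_z$, define

$$\bar\nu_S=\zeta+\sum_{e\in E_L\setminus A_S}\tau_e^*,\qquad\bar\mu_i=\zeta-\rho(\Omega)+\sum_{e\in B_i}\tau_e^*-\chi^*.\tag{5}$$

These measures are nonnegative and have the stated masses and atom bounds. For $\omega=A_S\cup B_i$ we have

$$\bar\nu_S-\bar\mu_i=\rho(\Omega)+\psi^*,\qquad\psi=\chi+\sum_{e\in E_L\setminus\omega}\tau_e.$$

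Suppose that $i\in S$. Reverse the flow given by Proposition 2, multiply it by $J$, and run it along the subdivided paths. It is bounded by one, uses only paths belonging to $\omega$, and has net outflow $\chi$. On the other paths use the flows defining $\tau_e$. Lemma 3 gives cost $a$.

Now suppose that $i\notin S$. Let $U(u)$ be the least number of steps outside $\omega$ needed to reach $u$ from $\{x_1\le0\}$, truncated at the integer $\ell/T$. Then $U$ is integer-valued and 1-Lipschitz for $\|\cdot\|_1$. It is constant across every edge of $\omega$, vanishes on $F^-$, and equals $\ell/T$ on $F^+$.

On the path belonging to $\{u,u'\}$, give $V(v_0),\dots,V(v_5)$ the values

$$U(u),\quad U(u),\quad\min\{U(u),U(u')\},\quad\min\{U(u),U(u')\},\quad U(u'),\quad U(u').$$

Each $V(v)$ equals some $U(u)$ with $\|v-5u\|_1\le3$. Hence for $v\ne v'$,

$$|V(v)-V(v')|\le\Big\lfloor\frac{\|v-v'\|_1+6}5\Big\rfloor\le\|v-v'\|_1.$$

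On the vertices and midpoints of $\Omega$ define

$$f(2v)=\frac{V(v)}{2d},\qquad f(v+v')=1+\min\{f(2v),f(2v')\}.$$

We check that $f$ is 1-Lipschitz for $\|\cdot\|_\infty$. Consider two points at distance $x$.

- For two vertices, the difference is at most $x/4$.
- For two midpoints, it is at most $(x+2)/4\le x$.
- For a midpoint and one of its endpoints, it is at most one.
- For a midpoint and any other vertex, we have $x\ge2$, and the difference is at most $1+(x+1)/4\le x$.

Extend $f$ to the lattice with the same Lipschitz constant and with values in $[0,2L]$. It is then also 1-Lipschitz for $\|\cdot\|$.

An edge $\{v,v'\}\in\Omega$ contributes $2-|V(v)-V(v')|/(2d)$ to $\int f\,d\rho(\Omega)$. Along the path of $e=\{u,u'\}$, the subtracted terms sum to $|U(u)-U(u')|/(2d)$. This is zero if $e\in\omega$, and is otherwise cancelled by $\int f\,d\tau_e^*$. Therefore

$$\int f\,d(\bar\nu_S-\bar\mu_i)=a+\Delta,\qquad\Delta=\frac{J\ell}{2dT}=\frac{\ell^d}{2dTC_0},\tag{6}$$

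and (4) completes the proof. □

### 4.2 Smooth Densities

*Proof (Theorem 1).* It suffices to treat $\mathcal P_\beta$, since $\mathcal P_0\subset\mathcal P$. Fix $s$, to be chosen at the end. By discarding indices and changing the constant, we may assume that $n=T^{dh}$ with $h\ge1$. Put

$$\eta=(\ell/L)^d\asymp n^{-1/s}.$$

Choose a norm ball of radius $3\varrho\le1$, with center $x_*$, in the interior of the unit cube. Fix a smooth probability density $\xi$ that vanishes on this ball. Our requirement on $\Lambda$ is that it exceed by at least one the suprema of the absolute values of $\xi$ and its derivatives up to order $\beta$.

Put $\delta=\varrho/(22dL)$. The map $\iota(z)=x_*+\delta z$ sends $Z$ into the ball of radius $\varrho$ about $x_*$. For a weight $0<w\le1/(2|Z|)$ define

$$\mu_i'=w\,\iota_\#\bar\mu_i+(1-2w|Z|)\xi,\qquad\nu_S'=w\,\iota_\#\bar\nu_S+(1-2w|Z|)\xi.$$

Let $r_0=\delta(wa)^{1/p}$. If $i\in S$, then $W_p(\mu_i',\nu_S')\le r_0$.

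If $i\notin S$, take $f$ from (6). Define $F=\delta^pf\circ\iota^{-1}$ on $\iota(Z)$ and $F=0$ on the support of $\xi$. These two sets are at distance at least $44dL\delta$, and $0\le f\le2L$. Thus $|F(x)-F(y)|\le\|x-y\|^p$ on their union. By (6),

$$W_p(\mu_i',\nu_S')\ge r_0(1+\Delta/a)^{1/p}\ge r_0(1+c_1\eta)$$

for a constant $0<c_1\le1$.

Next replace each atom by a smooth bump of the same mass and of radius $\theta\delta$, obtained by scaling one fixed bump. For $\theta\le1/3$ the bumps are disjoint and lie in the cube. Each measure moves in $W_p$ by at most

$$\theta\delta(2w|Z|)^{1/p}\le C\theta r_0.$$

Choose $\theta=c_2\eta$ so that this is at most $c_1\eta r_0/8$. The smoothed measures then satisfy (2), with

$$r=r_0(1+c_1\eta/2),\qquad\gamma=c_1\eta r_0/4.$$

The derivatives of the bumps up to order $\beta$ are bounded by $Cw(\theta\delta)^{-d-\beta}$. Choose $w=c_3(\theta\delta)^{d+\beta}$, with $c_3$ so small that this bound is at most one and $2w|Z|\le1$. The smoothed measures then belong to $\mathcal P_\beta$. Since $L\asymp n^{(1+1/s)/d}$,

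$$\gamma\asymp\eta^{1+(d+\beta)/p}L^{-1-\beta/p}\asymp n^{-1/D-A/s},\qquad A=1+\frac{d+\beta}p+\frac1D.$$

It remains to take $s\ge A/\alpha$. □

## 5 Sharp Rates for the Rademacher Averages

We use the truncated form of Dudley's entropy bound; see [17]. Suppose that a uniformly bounded class has supremum-norm entropy at most $C\varepsilon^{-b}\log^C(2/\varepsilon)$ for $0<\varepsilon\le1$. Then its Rademacher average on any $n$ points is at most

$$C'n^{-1/\max(2,b)}\log^{C'}(2n).\tag{7}$$

We also use Bronshtein's theorem [7]: a uniformly bounded, uniformly Lipschitz class of convex functions on $[0,1]^d$ has supremum-norm entropy $O(\varepsilon^{-d/2})$.

**Theorem 2.** *For every $d\ge1$ and each input space of Section 2.1,*

$$R_n(W_p)=n^{-1/\max(2,D)+o(1)}.$$

*For the Euclidean norm and $\mathcal X=\mathcal P$ or $\mathcal P_0$,*

$$R_n(W_2^2)=n^{-1/\max(2,\,d/2)+o(1)}.$$

*Proof.* We begin with the lower bounds. Taking all $\mu_i$ equal to a fixed $\mu\ne\mu_0$, and $\nu=\mu_0$, gives $c/\sqrt n$ in both cases.

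If $D>2$, then $d\ge3$ and Theorem 1 applies. For $S=\{i:\sigma_i=-1\}$ it gives

$$\sum_i\sigma_i\big(W_p(\mu_i,\nu_S)-r\big)\ge n\gamma.$$

Replacing $r$ by $W_p(\mu_0,\nu_S)$ changes this sum by at most $C|\sum_i\sigma_i|$. Thus $R_n(W_p)\ge\gamma-C/\sqrt n$, and we may take $\alpha$ arbitrarily small.

For $p=2$ and $\beta=0$, the squared distances in (2) lie on the appropriate side of $r^2+\gamma^2$ with margin $2r\gamma\ge cn^{-2/d-2\alpha}$. The same argument gives the second lower bound when $d>4$.

The first upper bound follows from Proposition 1, the triangle inequality and (7). For the second we use convex potentials, as in [9]. Kantorovich duality gives

$$\sup_\mu|W_2^2(\mu,\nu)-W_2^2(\mu,\nu')|\le\sup_f\Big|\int(\|y\|^2-2f(y))\,d(\nu-\nu')(y)\Big|,$$

where $f$ ranges over the convex $\sqrt d$-Lipschitz functions on the cube with $f(0)=0$.

Put $b=\max(2,d/2)$. By Bronshtein's theorem, symmetrization and (7), some empirical measure $\nu'$ of $\nu$ with $C\varepsilon^{-b}\log^C(2/\varepsilon)$ atoms makes the right side at most $\varepsilon$. Rounding its atoms to a grid of mesh $\varepsilon$ adds $O(\varepsilon)$. Counting the rounded measures shows that $\{W_2^2(\cdot,\nu)\}$ has entropy at most $C\varepsilon^{-b}\log^C(2/\varepsilon)$. A second application of (7) finishes the proof. □

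Say that a distribution on $\mathcal X\times\{\pm1\}$ has margin $\gamma$ if some $f\in\mathcal F$ satisfies $yf(\mu)\ge\gamma$ almost surely. Let $n(\gamma)$ be the least sample size with which some learner has expected error at most $1/8$ on all such distributions.

**Corollary 1.** *If $d\ge3$ and $D\ge2$, then $n(\gamma)=\gamma^{-D+o(1)}$ as $\gamma\to0$. The lower bound already holds when the target is a single ball. The exponent is attained by every rule that returns some $f\in\mathcal F$ with margin at least $\gamma/2$ on the sample. This includes maximal margin separation with unrestricted centers.*

*Proof.* Take the uniform distribution on the $n$ points of Theorem 1, labeled by a uniformly random $S$. After at most $n/2$ observations, the unseen labels are still independent random signs. Every learner therefore has expected error at least $1/4$ for some $S$. This gives the lower bound.

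For the upper bound, truncate the offset of $f$ at $\pm(\operatorname{diam}\mathcal X+\gamma)$. This preserves its sign and the margin condition. Symmetrization and contraction for the ramp loss [5] bound the expected error by $C(R_n(W_p)+n^{-1/2})/\gamma$. Now apply Theorem 2. □

The same configuration shows that remembering distances to a measure is almost as expensive as remembering the measure.

**Corollary 2.** *Let $d\ge3$. Consider randomized summaries of $\nu\in\mathcal X$ from which, for each fixed $\mu\in\mathcal X$, one can estimate $W_p(\mu,\nu)$ with error less than $\gamma$ and probability at least $2/3$. Their optimal worst-case length is $\gamma^{-D+o(1)}$ bits.*

*Proof.* Proposition 1 gives the upper bound. By (2), a summary of $\nu_S$ decides whether $i\in S$ for any given $i$. This is the one-way indexing problem, which needs $\Omega(n)$ bits even with shared randomness [15]. □

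We can now compare two embeddings, as proposed in [13]. Let $p=1$ and $\mathcal X=\mathcal P_0$. The map $\mu\mapsto\mu-\mu_0$ is isometric for the Kantorovich–Rubinstein norm, which is dual to the Lipschitz norm on functions vanishing at the origin. On densities this norm is at most $C\|\cdot\|_{L_2}$. Its dual unit ball therefore has Rademacher average at most

$$\frac Cn\,\mathbb E_\sigma\Big\|\sum_i\sigma_i(\mu_i-\mu_0)\Big\|_{L_2}\le\frac{C\Lambda}{\sqrt n}.$$

For $d\ge3$, two natural isometric embeddings of the same space thus have the different rates $n^{-1/2}$ and $n^{-1/d+o(1)}$.

## 6 Empirical Medians compared to Stochastic Approximation

For a random measure $\mu$, the risk of $\nu$ is $\mathbb E\,W_p^p(\mu,\nu)$. Its minimizers are the Wasserstein medians for $p=1$ [8] and the barycenters for $p=2$ [1]. Barycenters are often computed among histograms on a fixed grid [10]. In this section the norm is Euclidean.

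These problems are convex in $\nu$. On a grid with $N$ points, the Kantorovich potentials provide subgradients bounded in supremum norm. Stochastic mirror descent on the simplex therefore has expected excess risk $O(\sqrt{\log N/n})$ [20]. A grid of mesh $1/n$ gives $O(\sqrt{\log n/n})$ over all of $\mathcal P$.

Feldman [12] constructed convex losses for which some empirical minimizer is much worse than stochastic approximation. We show that the Wasserstein loss has this property.

**Theorem 3.** *Let $d\ge3$, $p\in\{1,2\}$ and $\alpha>0$. For all large $n$ there are a regular grid in $[0,1]^d$ with at most $n^{1+\alpha}$ points, and a distribution of histograms on it, with the following property. With probability at least $1/2$ over $n$ independent observations, some exact minimizer of the empirical risk among histograms on this grid has excess risk at least $n^{-p/d-\alpha}$.*

*For $p=1$, this histogram also minimizes the empirical risk over all of $\mathcal P$.*

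By symmetrization, the expected excess risk of the worst empirical minimizer is at most $4R_n(W_p^p)$, with $\mathcal X=\mathcal P$. Theorem 2 therefore shows that the exponent is sharp for medians when $d\ge3$, and for barycenters on a grid when $d\ge4$.

*Proof.* Use the measures (5), with the least $\ell=T^h$ such that $\ell^d\ge2n$. We work on $Z$ and normalize at the end. Put $\Omega_0=\Omega$.

For each $e\in E_L$, choose four distinct signed coordinate vectors $x_1,\dots,x_4$ perpendicular to $e$. For each of the two edges $\{v,v'\}=\{v_1,v_2\}$ and $\{v_4,v_3\}$ of its subdivided path, form the detour

$$v,\quad v+x_j,\quad v'+x_j,\quad v'.$$

Let $\Omega_j$ be the set of edges of all detours with index $j$.

These detours are edge-disjoint from each other and from $\Omega_0$. Indeed, a vertex of $\Omega_0$ has at most one coordinate that is nonzero modulo five, while the inner vertices of a detour have exactly two. A first or last edge determines its detour by its endpoint on $\Omega_0$ and its direction. A middle edge has exactly one perpendicular coordinate congruent to $\pm1$, which determines $x_j$ and hence the detour.

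Define $\bar\pi_j=\zeta-\rho(\Omega_j)$ for $j=1,\dots,4$. These are nonnegative measures on $Z$ of mass $2|Z|$. Routing each $\tau_e$ along its detours shows that Lemma 3 applies to $(\bar\pi_j,\bar\nu_S)$, with edge set $\Omega_j$, for every $S$.

Draw a type $j$ uniformly from $\{0,\dots,4\}$. For $j\ge1$ observe $\bar\pi_j$. For $j=0$ observe $\bar\mu_i$ with $i$ uniform. Let $\lambda_j$ be the empirical frequencies of the types. For large $n$, all $\lambda_j\le1/4$ with probability at least $1/2$. Assume this event, and let $S$ be the set of observed indices $i$.

We claim that $\bar\nu_S$ is an empirical minimizer. Put $b_j=\lambda_j/(1-\lambda_j)\le1/3$, and define on the lattice

$$f_j=\begin{cases}1&\text{at the midpoints of }\Omega_j,\\-b_{j'}&\text{at the midpoints of }\Omega_{j'},\ j'\ne j,\\0&\text{elsewhere.}\end{cases}$$

Distinct midpoints are at distance at least $\sqrt2>4/3$, so each $f_j$ is 1-Lipschitz. Moreover $\sum_j\lambda_jf_j=0$.

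Apply (4) to each observation, using the function of its type, and average. The resulting lower bound for the empirical risk of a competitor $\nu$ on $Z$ does not depend on $\nu$. By Lemma 3 it is attained at $\bar\nu_S$. This proves the claim.

For $p=1$, extend each function to $\mathbb R^d$ by

$$f_j(x)=\min_{z\in\mathbb Z^d}\{f_j(z)+\|x-z\|\}.$$

The extensions are 1-Lipschitz. The same argument covers arbitrary competitors once we show that $\sum_j\lambda_jf_j\ge0$ everywhere. All terms are nonnegative unless $x$ is at distance $y<1/3$ from a midpoint of some $\Omega_j$. In that case every other lattice point is at distance greater than $2/3$ from $x$. Hence $f_{j'}(x)=y-b_j$ for $j'\ne j$, while $f_j(x)\ge1-y$. The weighted sum is at least

$$(1-\lambda_j)(y-b_j)+\lambda_j(1-y)=(1-2\lambda_j)y\ge0.$$

Finally compare $\bar\nu_S$ with the center belonging to the full index set. Their costs agree on all $\bar\pi_j$ and on all $\bar\mu_i$ with $i\in S$. The remaining observations have total probability at least $1/10$, and on them the cost of $\bar\nu_S$ is larger by at least $\Delta$.

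Normalize the masses and scale $Z$ onto a regular grid in the unit cube. The grid has $O(n^{1+1/s})$ points, and the excess risk is at least

$$c\,\Delta L^{-d-p}\ge c'\,n^{-p/d-(d+p)/(ds)}.$$

Taking $s$ sufficiently large completes the proof. □

## 7 Conclusion and Perspectives

For Wasserstein spaces over a cube of dimension at least three, the entropy method of Hein and Bousquet gives the correct capacity exponent. When $D\ge2$, maximal margin separation also has the best possible sample complexity exponent. For bounded densities and $d\ge3$, the effect of the embedding is summarized by

$$(\mathcal P_0,W_1)\ \begin{cases}\xrightarrow{\ \text{distance functions}\ }&n^{-1/d+o(1)},\\[2pt]\xrightarrow{\ \text{Kantorovich–Rubinstein}\ }&O(n^{-1/2}).\end{cases}$$

Three questions remain. First, we have not determined the factors $n^{o(1)}$, and the constants in our construction are very large. Second, Lemma 1 needs three dimensions. In the plane Theorem 2 gives the Rademacher exponent, but we do not know how many measures single balls can shatter. Third, Theorem 3 concerns the worst of several empirical minimizers, and for $p=2$ it requires a fixed support. It does not decide whether unique empirical medians, or empirical barycenters with free support, can converge as slowly.
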